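# The Token Cost of Representing Algorithms with Deep Chain-of-Thought Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Chain-of-thought (CoT) transformers can run Word RAM algorithms with little overhead. Li et al. (2026) simulate $t$ multiplication-free steps with $O(t\log t)$ tokens, and argue that this is optimal because a word takes $\Omega(\log t)$ tokens to write. However, a transformer need not write what it can keep in its hidden states. With $L$ layers, it might write only every $L$-th word. This raises the question: *How far can depth reduce the overhead?*

We show that $L$ layers suffice to simulate any Word RAM with $O(t\log(2t/L))$ tokens, and we prove matching lower bounds in two settings. The first is unconditional and uses standard instructions. It covers hard-attention, softmax and hybrid models that encode the two parts of their prompt separately, while generated tokens attend everywhere. The second allows unrestricted prompt encoding and linear running time, for programs with black-box instructions. In both settings, even $t^{0.99}$ layers save only a constant factor, and the overhead becomes $o(\log t)$ exactly when $L=t^{1-o(1)}$. The same trade-off governs the number of bits fed back by continuous CoT.

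## 1 Introduction

Textbook running times are measured on the **Word RAM**, which has random-access memory and unit-cost operations on $w$-bit words. Li et al. (2026) showed that CoT transformers nearly preserve these running times. For polylog-width, continuous-CoT and hybrid models, they simulate $t$ instructions in $O(tw^2)$ decoding steps, or $O(tw)$ without multiplication and division. Brösamle (2026) obtains $O(tw)$ tokens with $O(w)$ layers of exact-match attention.

Li et al. also argue that discrete CoT needs $\Omega(tw)$ tokens, since each word takes $\Omega(w)$. That argument applies to simulations that write a word at every step. A transformer can instead execute many instructions in one forward pass and leave the results in its cache. A chain of $t$ pointers, for example, can be followed by writing one pointer in every $\Theta(L)$. We ask: *Do general algorithms admit a similar saving?*

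Existing results leave this open. Zhou and Lu (2026) trade $L$ loop iterations for a factor of $L$ in the overhead of a Turing machine simulation. Counting serial steps, in the spirit of Brown-Cohen et al. (2026), can force only about $t/L$ tokens. The CoT lower bounds of Amiri et al. (2025) concern fixed hard-attention transformers. The lower bound of Chen et al. (2024) handles softmax attention, but without CoT and only up to roughly $\log\log n$ layers.

We find that depth replaces the overhead $\log t$ by $\log(t/L)$. A value computed at one layer can be used only at higher layers, unless it passes through the transcript. For a suitable program, many values must therefore be written down, however the computation is arranged.

**Contributions.** Let $T$ be the number of decoding steps and $b$ the number of bits per token. Table 1 summarizes our results.

1. **Deep transformers (§3).** Every Word RAM can be simulated with $bT=O(t\log(2t/L))$.
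2. **Standard instructions (§5).** One explicit multiplication-free program requires $bT=\Omega(t\log(t/L))$ from every model with *split prefill* and states of up to $t$ bits. This holds at all depths up to a constant fraction of $t$, with arbitrary feedforward maps and positional encodings.
3. **Black-box instructions (§6).** The same bound holds for $t\ge n$, the regime of Li et al., with no restriction on prefill or attention. Here the model may execute the instructions for free in every layer.

*Table 1: Overhead per RAM step, in transcript bits, for models with $L$ layers.*

| Instructions | Time $t$ | Prompt encoding | Overhead | Result |
|---|---|---|---|---|
| standard or black-box | $n^{\Omega(1)}$ | no attention needed | $O(\log(2t/L))$ | Thm. 1 |
| standard | $\Theta(n^\gamma)$ | split | $\Omega(\log(t/L))$ | Thm. 2 |
| black-box | $\Theta(n)$ | unrestricted | $\Omega(\log(t/L))$ | Thm. 3 |

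## 2 Preliminaries

### 2.1 The Word RAM Model

We use the flat programs of Li et al. (2026). They have constantly many registers, zero-initialized memory, and instructions for arithmetic, shifts, bitwise operations, comparison and branching. We consider programs that output one bit and halt within $t$ steps on inputs of length $n$. Throughout, $w=\Theta(\log t)$, and $\log$ is binary.

An input cell holds either a symbol, as in Li et al., or a word, as is usual in algorithms. A word is presented to a transformer in binary, padded to a power-of-two length. A **black-box instruction** is an arbitrary function from constantly many words to one word.

### 2.2 Transformers and Related Models

**Decoders.** An $L$-layer decoder embeds each token with its position and applies $L$ causal layers. It chooses the next token from the top state of the last position. In our lower bounds, the embedding, feedforward and output maps are arbitrary and may depend on $n$. A looped model with a separate cache for each iteration counts at its unrolled depth.

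A decoder has **size** $W$ if three conditions hold:

- Each hidden state has $W$ bits.
- The recurrent heads of a layer share a $W$-bit state, updated from left to right.
- Given a position's state, all its attention heads in a layer can be evaluated in three left-to-right passes over the previous layer, using $W$ bits of memory.

Three passes suffice to find the maximum score, the normalizer and the weighted sum. The definition therefore covers unique hard, averaging hard and finite-precision softmax attention.

**CoT.** Generated tokens range over $2^b$ values, where $b\ge1$. Discrete CoT has $b=O(1)$, and fixed-width, log-precision continuous CoT has $b=O(w)$. A decoder **decides** a program within $T$ steps if, on every input, it stops after at most $T$ tokens with the correct answer at the end of its transcript.

**Split prefill.** Suppose the prompt is cut into two parts. A decoder has split prefill if attention heads *at prompt positions* in the second part see at most the last $t$ positions of the first part. Attention within each part, attention from generated positions, and recurrent heads are unrestricted. Examples include separately encoded documents (Ratner et al., 2023) and prompts encoded by recurrent and sliding-window layers. The restriction costs nothing for simulations that read their input by address.

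**Black-box access.** In each layer, each position may make up to $t$ parallel calls to black-box instructions. The arguments are computed from previous-layer states at that position and earlier ones.

### 2.3 Depth-Robust Graphs

For a directed acyclic graph (DAG) $G$, let $e_G(d)$ be the least number of vertices whose removal leaves no path with more than $d$ vertices. We use the following auxiliary fact.

**Lemma 1.** *There is $\delta_0>0$ such that, for every large $N$, some $N$-vertex DAG $G$ of indegree at most two satisfies*
$$e_G(d)\ \ge\ \delta_0\,\frac{N\log(N/d)}{\log N}\qquad\text{for all }1\le d\le\delta_0N.$$

Such graphs originate with Erdős et al. (1975). Schnitger (1983) covers $d=N^{1-\varepsilon}$, which suffices for our lower bounds at depth $t^{1-\varepsilon}$. Alwen et al. (2017) cover $d=\Theta(N)$. The intermediate bounds of Blocki and Cinkoske (2021) are too weak for our purposes, so App. A gives a complete proof.

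## 3 Simulating Word RAMs with Deep Transformers

**Theorem 1 (Simulation with $L$ layers).** *For every flat program $M$ there is a constant $L_0$ with the following property. For $L_0\le L\le t$ and $1\le b\le w$, a transformer with at most $L$ layers and $O(b)$-bit tokens decides $M$ within*
$$O\!\left(\frac{t\log(2t/L)}{b}\right)$$
*steps. It has fixed precision, width $\mathrm{poly}(w)$ and rightmost unique hard attention, and its prompt positions need no attention. If $M$ has black-box instructions, the transformer uses black-box access to them.*

*Proof sketch.* Divide the execution into chunks of $\Theta(L)$ steps, and let $k\approx\log(t/L)$. Each chunk is executed twice, on blank tokens.

The first execution is a *rehearsal* in the upper half of the layers. Its results sit too high for later chunks to use, but it reveals the dependencies among the steps. The depth reduction of Valiant (1977) then selects an $O(k/\log t)$ fraction of the steps. Once their operands are written to the transcript, the depth of the chunk falls by a factor of $2^k$.

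The second execution is a *replay* in a thin band of the lower layers. The bands of all chunks fit in the lower half, so each rehearsal can see the entire earlier execution. App. B gives the full proof. ∎

Paul and Reischuk (1980) used depth reduction to speed up machines by alternation. A decoder cannot guess the dependency graph, which is why it rehearses.

## 4 Towards a Matching Lower Bound: Bottlenecks and Plan

**Bottleneck: generation is deep.** A run of $T$ steps has serial depth $TL$, which may far exceed $t$. But once the transcript is fixed, causality lets us recompute every hidden state in a single $L$-layer pass. We show that each fixed transcript can serve only a tiny fraction of the instances. There are at most $2^{bT+1}$ transcripts, so $bT$ must be large. This makes no assumption about how a transcript encodes information.

**The hard computation.** Number the vertices of the graph $G$ from Lemma 1 topologically as $1,\dots,N$. Let $p(v),p'(v)$ be the parents of $v$, with $0$ denoting a missing parent. Given a function $g$, put $z_0=0$ and
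$$q_v=\bigl(v,\ z_{v-1},\ z_{p(v)},\ z_{p'(v)}\bigr),\qquad z_v=g(q_v). \tag{1}$$
The answer is $z_N\bmod 2$. We call $q_1,\dots,q_N$ the **true queries**, and the last three entries of any query its **arguments**. Such labelings, and their analysis by counting predicted labels, come from proofs of space (Dziembowski et al., 2015; Pietrzak, 2019).

Suppose queries are issued in rounds, ignoring repeats. Call $q$ **lucky** if $g(q)$ is an argument of a query issued no later than the round of $q$.

**Lemma 2.** *If all true queries are issued within $R$ rounds, at least $e_G(R)$ of them are lucky.*

*Proof.* If $(u,v)$ is an edge and $q_u$ is not lucky, then $q_v$ is issued strictly after $q_u$. Removing the vertices with lucky queries therefore leaves no path with more than $R$ vertices. ∎

**Bottleneck: attention does more than look up.** If $g$ is a table in the prompt, one head can search or aggregate all of it. Prompt positions can also precompute (1). There is then no evident set of issued queries. We store $g$ across the two parts of the prompt and extract queries from the communication between them.

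## 5 A Lower Bound for Standard Instructions

Let $N$ be a large power of two, and write $[r]=\{0,\dots,r-1\}$. Set
$$Z=N^{56},\qquad m=Z^{10},\qquad \mathcal Q=\{1,\dots,N\}\times[Z]^3.$$
The input is an array of words. Its first part contains the parent lists and a pointer table $A\in[m]^{\mathcal Q}$. Its second part contains a data table $B\in[Z]^{\mathcal Q\times[m]}$. The program $M^*$ evaluates (1) with
$$g(q)=B\bigl[q,A[q]\bigr].$$
It recovers $N$ from $n$ and forms addresses by shifts and additions. Its running time is $t=\Theta(N)=\Theta(n^\gamma)$, where $\gamma=1/729$. We have not optimized $\gamma$.

**Theorem 2 (Standard instructions).** *There is $\delta>0$ such that the following holds for large $N$. Every decoder with split prefill, size $W\le t$ and $L\le\delta t$ layers that decides $M^*$ within $T$ steps satisfies*
$$bT\ \ge\ \delta\,t\log(t/L).$$

We give $A$ to Alice and $B$ to Bob. An **exchange** is a message from Alice followed by one from Bob, each of $N^4$ bits. Protocols are deterministic, and their messages determine acceptance. The next two lemmas are proved in App. C.

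**Lemma 3 (Checking a transcript).** *For a decoder as in Theorem 2 with $bT\le N^2$, and any string $y$ of at most $T$ tokens, there is a protocol with $3L+1$ exchanges that accepts exactly the pairs $(A,B)$ on which the decoder generates $y$.*

**Lemma 4 (One transcript serves few inputs).** *Suppose a protocol has $R\le N$ exchanges, and all pairs it accepts have the same answer. Then it accepts a uniformly random pair with probability at most*
$$4N\,2^{-N^4}+N^{-14\,e_G(R)}.$$

*Proof of Theorem 2.* We may assume $bT\le N^2$. Let $R=3L+1$, which is at most $\min(\delta_0,1)N$ for small $\delta$. Each pair generates some transcript, and pairs with the same transcript have the same answer. Hence
$$1\le 2^{bT+1}\left(4N\,2^{-N^4}+N^{-14\,e_G(R)}\right).$$
The first term contributes at most $1/2$. By Lemma 1,
$$bT+2\ \ge\ 14\,e_G(R)\log N\ \ge\ 14\,\delta_0N\log(N/R).$$
For small $\delta$, the right side is $\Omega(t\log(t/L))$. ∎

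## 6 A Lower Bound for Black-Box Instructions

The fixed-width simulations of Li et al. allow general instruction sets and assume $t\ge n$. We show that in this regime the transcript must be long even if the instructions cost the model nothing to execute.

The program $M'$ takes $n$ input bits, where $n$ is a power of two, and uses $N=n$ and $w=32\log n$. It reads the first $w$ bits as a word $x$. It then evaluates (1) on $w$-bit labels with $g(q)=f(x,q)$, where $f$ is a black-box instruction. A second black-box instruction supplies the parents in $G$. Its running time satisfies $n\le t=O(n)$.

**Theorem 3 (Black-box instructions).** *There is $\delta>0$ such that the following holds for large $n$. Fix any set of at most $2^{n^{20}}$ decoders with black-box access. For a $1-o(1)$ fraction of the instructions $f$, every decoder in the set that has $L\le\delta t$ layers and decides $M'$ within $T$ steps satisfies*
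$$bT\ \ge\ \delta\,t\log(t/L).$$

The set may contain all models with descriptions shorter than $n^{20}$ bits. Thus the weights may be chosen after $f$.

*Proof sketch.* To beat random guessing, the decoder must issue every true query. A single pass over its transcript then issues them all in $L$ rounds. By Lemma 2 this requires $e_G(L)$ lucky queries, each of probability $2^{-\Omega(w)}$. Union bounds over transcripts and models complete the proof (App. D). ∎

**Corollary 1.** *In either setting, for $L_0\le L\le\delta t$, the optimal length of discrete CoT is $\Theta(t\log(t/L))$. In particular, for fixed $\varepsilon>0$ and $L_0\le L\le t^{1-\varepsilon}$:*

1. *Discrete CoT takes $\Theta(t\log t)$ steps, with or without recurrent layers.*
2. *CoT with $\Theta(w)$-bit soft tokens takes $\Theta(t)$ steps.*

*The implied constants do not depend on $L$.*

**Remark 1 (Why black boxes appear when $t\ge n$).** With arbitrary positional encodings, constant-depth transformers evaluate size-$S$ circuits in $O(S)$ tokens (Z. Li et al., 2024). Theorem 3 for standard instructions would therefore give a superlinear circuit lower bound for a language in $\mathsf P$.

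## 7 Conclusion

In the two settings studied here, the $\Omega(tw)$ bound proposed by Li et al. holds for arbitrary transcripts and persists to depth $t^{1-\varepsilon}$. Beyond that range it fails, and the exact overhead is $\Theta(\log(t/L))$. Widening tokens to $b\le w$ bits saves a factor of $b$, whereas polynomially many layers may save only a constant.

## Limitations

We do not prove the lower bound for standard instructions and unrestricted prefill simultaneously. Theorem 2 uses word-valued input cells and sublinear time, and Theorem 3 is relative to a black box. Both concern deterministic decoders that are correct on every input. They are worst-case results, so particular algorithms may have shorter transcripts. The transformer in Theorem 1 depends on $n$, $t$ and $L$.

## A Details on the Preliminaries

We prove Lemma 1. Joining neighboring intervals at all scales follows Erdős et al. (1975). Replacing vertices by robust gadgets follows Blocki and Cinkoske (2021); see also Blocki and Smearsoll (2026). Step 4 randomizes the binary-search test of Ergün et al. (2000).

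A **superconcentrator** is a DAG with $r$ inputs and $r$ outputs in which any $j$ inputs and any $j$ outputs are joined by $j$ vertex-disjoint paths. Superconcentrators with $O(r)$ vertices and edges exist (Pippenger, 1977).

**Construction.** Take $H=2^h$ *stations*, indexed by $[H]$. Each station consists of:

- a superconcentrator from $h$ in-ports to $h$ middle vertices;
- a directed path through the middle vertices;
- a superconcentrator from the middle vertices to $h$ out-ports.

For each $j\in[h]$ and each two consecutive dyadic intervals of $2^j$ stations, add a *link*. This is a superconcentrator from the $j$-th out-ports of the left interval to the $j$-th in-ports of the right interval. The links are pairwise vertex-disjoint. The whole graph is acyclic and has size $O(hH)$.

Suppose that deleting $S$ leaves no path with more than $d$ vertices. For a surviving vertex $x$, let $\lambda(x)\in\{1,\dots,d\}$ count the vertices of the longest surviving path ending at $x$.

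**Step 1: thresholds.** Consider a superconcentrator containing $s$ deleted vertices. We claim there is $\theta\in\{0,\dots,d\}$ such that, apart from at most $3s$ *bad* terminals, all terminals survive, inputs have $\lambda\le\theta$, and outputs have $\lambda>\theta$.

Let $\theta$ be the $(s+1)$-st largest value of $\lambda$ among surviving inputs, or $0$ if there are too few. At most $s$ inputs exceed $\theta$. Suppose $s+1$ surviving outputs had $\lambda\le\theta$. Join them by disjoint paths to $s+1$ inputs with $\lambda\ge\theta$. One path avoids $S$, which is impossible because $\lambda$ increases along it. Finally, at most $s$ terminals are deleted.

**Step 2: stations occupy intervals.** Let station $u$ contain $s_u$ deleted vertices, and let $\alpha_u,\beta_u$ be the thresholds of its two superconcentrators.

If $s_u\le h/12$, let $J_u$ be the integer interval $(\alpha_u,\beta_u]$. At least $h-6s_u\ge h/2$ middle vertices have $\lambda\in J_u$. They lie on at most $s_u+1$ surviving paths, so $|J_u|\ge h/(2(s_u+1))$.

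If $s_u>h/12$, put $J_u=\{1\}$ and declare all $2h$ ports bad. In both cases the station has at most $24s_u$ bad ports, and
$$|J_u|\ge (h/12)\,e^{-s_u}.$$

**Step 3: conflicts.** Say that $u<v$ *conflict* if $\max J_u\ge\min J_v$. Let $a(u)$ be the sum of $1/|u-v|$ over all $v$ in conflict with $u$.

Given $u<v$, take the least $j$ with $\lfloor v/2^j\rfloor-\lfloor u/2^j\rfloor\le1$. By minimality the difference is exactly one and $2^j<2(v-u)$. So $u$ and $v$ have ports on the two sides of a link at level $j$. If neither port is bad for the link or for its station, then
$$\beta_u<\lambda(\text{out-port})\le\theta<\lambda(\text{in-port})\le\alpha_v,$$
and there is no conflict.

There are at most $3|S|+24|S|$ bad ports. One at level $j$ accounts for at most $2^j$ pairs, each with $1/(v-u)<2^{1-j}$. Each pair appears twice in $\sum_u a(u)$, so
$$\sum_u a(u)\le108|S|.$$

**Step 4: many disjoint intervals.** Give the stations independent uniform priorities in $[0,1]$. Build the binary search tree whose root has the top priority, recursively. Call $u$ *clean* if it conflicts with no ancestor. Two clean stations have disjoint intervals, as one sees by comparing both with their lowest common ancestor. Thus $\sum_{u\text{ clean}}|J_u|\le d$.

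Station $v$ is an ancestor of $u$ exactly when it has the top priority between $u$ and $v$, inclusive. On either side of $u$ these are record events, which are independent and have probabilities $1/(|u-v|+1)$.

Given the priority of $u$, the two sides are independent. On each side, the probability of having no conflicting ancestor is nondecreasing in that priority. The two events are therefore positively correlated, and
$$\Pr[u\text{ is clean}]\ \ge\prod_{v\text{ conflicting with }u}\frac{|u-v|}{|u-v|+1}\ \ge\ e^{-a(u)}.$$
Taking expectations and using convexity,
$$d\ \ge\ \frac h{12}\sum_u e^{-s_u-a(u)}\ \ge\ \frac{hH}{12}\,e^{-109|S|/H}.$$
Hence $|S|\ge(H/109)\ln(hH/(12d))$.

**Step 5: indegree and size.** Replace every vertex of indegree above two by a binary in-tree. The size remains $O(hH)$. Also, $e_G(d)$ does not decrease, since a deletion inside a tree can be charged to the original vertex.

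Take the largest $h$ for which this graph has at most $N$ vertices, and pad it with isolated vertices. Then $hH=\Theta(N)$ and $H=\Theta(N/\log N)$. The lemma follows for a small enough $\delta_0$. ∎

## B Proof of the Deep Transformer Result

**Primitives.** We use the two primitives behind Theorem 1 of Li et al. (2026, App. C). With binary positional encodings, fixed precision and width $\mathrm{poly}(w)$, constantly many layers can:

- apply a constant-depth, $\mathrm{poly}(w)$-size Boolean circuit at each position;
- perform $\mathrm{poly}(w)$ parallel *lookups*, each returning the value at the rightmost earlier position whose key equals the query, or reporting failure.

A position can also test its own key. A **round** consists of constantly many such operations and takes at most $\kappa=O(1)$ layers.

**Normal form.** After $O(t)$ preprocessing, a RAM with addition can multiply and divide integers bounded by $t^{O(1)}$ in constant time (Grandjean and Jachiet, 2022). We may therefore remove multiplication, division and remainder.

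At a further constant-factor cost, step $s\in[t]$ has the following form. From an $O(w)$-bit control state $\sigma_s$, it computes an address and reads a value $r_s$ from memory or input. From $(\sigma_s,r_s)$ it computes $\sigma_{s+1}$ and one memory write. Both maps are constant-depth circuits, with gates for any black-box instructions. After halting, the machine idles with the answer in its control state.

The **record** of step $s$ contains $s$, $\sigma_{s+1}$, and the address and value written. Its **parents** are step $s-1$ and the last earlier writer of the memory cell it reads, when these exist.

**Levels.** Let $D=2^h$ be the largest power of two with $\kappa(2D+2)\le L$. Put
$$k=\lceil\log(2t/D)\rceil=O(\log(2t/L)).$$
Suppose first that $k\le h$, so that $h\ge\frac12\log t$.

Divide the steps into chunks of length $D$. There are at most $2^k$ chunks. Among the $h$ bit positions of an offset within a chunk, fix $\lfloor h/k\rfloor$ disjoint *windows* of $k$ bits.

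A window **cuts** a step if the step has a parent in the same chunk whose offset first differs from its own, reading from the most significant bit, inside that window. Each step is cut by at most two windows. For each chunk, choose the first window that cuts the fewest steps. It cuts at most
$$E=\bigl\lfloor 2D/\lfloor h/k\rfloor\bigr\rfloor=O(Dk/h)$$
steps.

For step $s$ in chunk $c\ge0$, delete the chosen window from its offset to obtain an integer $i'$. Define
$$\operatorname{level}(s)=c\,2^{h-k}+i'<D.$$
If $s$ is not cut, each parent has a smaller level. This is immediate for a parent in an earlier chunk. Within a chunk, the first differing bit survives the deletion.

**Transcript.** Each chunk has a segment with three parts:

1. $D$ blank *rehearsal* positions, one per step;
2. a *note*, containing the chosen window and $E$ slots that list $(s,\sigma_s,r_s)$ for the cut steps, with unused slots marked empty;
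3. $D$ blank *replay* positions, one per step.

Slots and segments are padded to power-of-two lengths, so each position can compute its role from its index. The answer follows the last segment.

**Forward pass.** To *execute* step $s$, a position obtains $\sigma_s$ from a published record of step $s-1$, with $\sigma_0$ hard-wired. It obtains $r_s$ from the prompt or from the rightmost published record with the required address, using zero if there is none. It then publishes its own record, meaning that it exposes the record to lookups in later rounds.

The pass has $2D+2$ rounds.

- *One parsing round.* The last position of each slot gathers that slot's bits. Each replay position reads its chunk's window and looks for a slot describing its step.
- *$D$ replay rounds.* In replay round $\ell$, the replay positions of level $\ell$ execute their steps. Those that found a slot take $(\sigma_s,r_s)$ from it.
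- *$D$ rehearsal rounds.* In rehearsal round $i$, the rehearsal positions with offset $i$ execute their steps. The retrieved records identify their parents. Each position copies from its predecessor one counter of cut steps per window, starting from zero at offset $0$, and updates these counters.
- *One output round.* The next token is blank unless it belongs to a note or to the answer. For a note, the position reads the chunk's final counters and chooses the window. It finds the $j$-th cut step by a lookup on the chunk and counter value, using one head per window. It then emits the required bit. The answer is read from the last replay record.

**Correctness.** We use induction on segments. Assume that all earlier segments have correct tokens and publish correct records.

When step $s$ is rehearsed, every replay record of an earlier chunk has been published. So have the preceding rehearsal records of its own chunk. A rehearsal record of an earlier chunk is never the rightmost match, because an identical replay record lies to its right. The remaining records list steps $0,\dots,s-1$ in order. Thus the rehearsal is correct, and so is the note.

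For the replay, use induction on levels. No rehearsal record is published during these rounds. A cut step receives correct operands from the note. For any other step, all parents have already been published. The published records to its left are true records of earlier steps, in order. The rightmost match is therefore the last writer, and there is no match if the cell is unwritten.

**Length.** A segment has $O(D+Ew)=O(Dk)$ tokens, since $w=O(h)$. The total is $O(tk)$.

If instead $k>h$, then $k\ge\frac12\log t$ and $w=O(k)$. Use the same construction with chunks of one step, declaring every step cut and of level zero. It takes four rounds and $O(tw)=O(tk)$ tokens.

**Wider tokens.** Round $b$ down to a power of two, and pad the three parts of each segment to multiples of $b$. Segments still have length $O(Dk)$ in the first case and $O(w)$ in the second.

Let one generated position simulate $b$ consecutive old positions. An old lookup becomes $b$ lookups, one for each place in a group, together with a search of the position's own group. A circuit selects the rightmost result. Each token depends only on its index and on earlier, completed parts of the transcript, so $b$ tokens can be emitted together. This gives $O(tk/b)$ steps at width $\mathrm{poly}(w)$. ∎

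## C Proofs of the Standard-Instruction Results

### C.1 Proof of Lemma 3

The players simulate one forward pass on the prompt followed by $y$. After each layer, each player knows the states of their own prompt positions, and both know the states at the positions of $y$.

Each of the three attention passes takes one exchange. For every position of $y$, Alice runs the pass over her positions and sends its memory. Bob continues over his positions and sends the result. Both then finish the pass over $y$.

Alice's first message also contains the recurrent state at the cut and her last $t$ previous-layer states. By split prefill, Bob can now update all his positions. His first message includes the recurrent state at the end of the prompt. Each message has at most $(T+t+1)W\le N^4$ bits.

In a final exchange, Bob sends the token predicted at the end of the prompt. The players accept if $y$ is a complete transcript and each of its tokens equals the token predicted at the preceding position. By causality and induction on positions, this happens exactly when the decoder generates $y$. ∎

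### C.2 Proof of Lemma 4

We refine the protocol using the density-restoring partitions of Göös et al. (2017). Lifting that preserves rounds appears in de Rezende et al. (2016). Step 3 below is a word-valued form of the full range lemma of Lovett et al. (2022). Our union bound over transcripts additionally needs an exponential tail bound, which Step 5 provides.

Put $C=N^4$ and $P=N^6$, and draw $(A,B)$ uniformly.

**Step 1: refining the protocol.** We maintain a rectangle $X\times Y$ on which $(A,B)$ is uniform given the history. All members of $X$ agree on a set $I\subseteq\mathcal Q$. All members of $Y$ agree on a set of cells $F\subseteq\mathcal Q\times[m]$. Initially $I=F=\varnothing$.

Call $X$ **spread** if every assignment to $j$ coordinates outside $I$ has probability at most $m^{-j/2}$ in $X$. Define the same for $Y$, using $F$ and $Z^{-j/2}$.

To **restore** $X$, repeat the following while at least a $2^{-C}$ fraction of it remains. Choose a maximal set $J$ outside $I$, possibly empty, on which some assignment is shared by at least an $m^{-|J|/2}$ fraction of the remainder. Split off the members with that assignment. By maximality, this part is spread once $J$ is added to $I$.

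Alice announces the part containing $A$, and we update $X$ and $I$. If $A$ is left over, we abort. Restoring $Y$ is analogous.

Each exchange now proceeds as follows.

1. Alice sends her original message and restores $X$. The coordinates added to $I$ are the queries **issued** in this round.
2. Bob sends his original message together with $B[q,A[q]]$ for the newly issued $q$. He then restores $Y$.

We also abort if a message of $\ell$ bits has conditional probability below $2^{-\ell-C}$. Each message and each restoration aborts with probability at most $2^{-C}$. The total abort probability is thus at most $4N2^{-C}$.

Every announcement depends only on the history and one player's input, so the rectangle property is preserved. Both sides are spread between exchanges.

**Step 2: size bounds.** Let $\mu$ denote density in the original input space. Until an abort,
$$m^{-|I|}\ \ge\ \mu(X)\ \ge\ 2^{-3CR}\,m^{-|I|/2}.$$
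Hence $|I|\log m\le6CR$. Bob therefore sends at most $|I|\log Z\le6CR$ bits of table values in total, and
$$Z^{-|F|}\ \ge\ \mu(Y)\ \ge\ 2^{-9CR}\,Z^{-|F|/2}.$$
Since $18CR\le P$, we obtain
$$|I|\le P,\qquad |F|\le P,\qquad \mu(Y)\ge2^{-P}. \tag{2}$$

**Step 3: unissued queries are unconstrained.** Consider a final rectangle reached without aborting. The function $g$ is fixed on $I$. We claim that every assignment $\psi:\mathcal Q\setminus I\to[Z]$ occurs as the rest of $g$ for some pair in $X\times Y$.

We use Janson's inequality (Janson et al., 2000, Thm. 2.14). Suppose a random set includes its elements independently. Let $\nu$ be the expected number of members of a given family that it contains. Let $\Delta$ be the expected number of ordered intersecting pairs of members that it contains, including equal pairs. Then it contains no member with probability at most $\exp(-\nu^2/(2\Delta))$.

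Draw $B'$ uniformly from all data tables. Consider the cells $(q,i)$ with $q\notin I$ and $B'[q,i]=\psi(q)$. Each is present independently with probability $1/Z$. Take the family of sets $S_a=\{(q,a[q]):q\notin I\}$ for $a\in X$.

For independent uniform $a,a'\in X$, spreadness gives $\Pr[|S_a\cap S_{a'}|\ge j]\le(|\mathcal Q|/\sqrt m)^j$. Therefore
$$\frac{\Delta}{\nu^2}=\mathbb E\left[Z^{|S_a\cap S_{a'}|}\,\mathbf 1[S_a\cap S_{a'}\ne\varnothing]\right]\le\sum_{j\ge1}\left(\frac{Z|\mathcal Q|}{\sqrt m}\right)^{j}\le\frac{2N}{Z}.$$
The fraction of tables $B'$ that realize $\psi$ with no $a\in X$ is thus at most $e^{-Z/(4N)}<2^{-P}$. By (2), some table in $Y$ realizes $\psi$.

**Step 4: acceptance requires every true query.** Suppose the final rectangle is accepting, and $q_v$ is the first true query outside $I$. Since $3P<Z$, some label $z$ is not an argument of any query in $I$.

Define a completion of $g$ by successively setting $z_v=\dots=z_{N-1}=z$. The resulting queries $q_v,\dots,q_N$ are distinct and lie outside $I$, so $z_N$ can be chosen freely. By Step 3, both answers occur in the rectangle, contrary to the hypothesis.

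By Lemma 2, every accepting run that does not abort therefore has at least $e_G(R)$ lucky queries.

**Step 5: lucky queries are unlikely.** Condition on the history before an exchange, and put $\eta=3P^2/\sqrt Z$. If Alice's turn aborts, no queries are issued.

First consider queries $q\notin I$ whose cell $(q,A[q])$ lies in the current set $F$. Since $X$ is spread, there are at least $i$ of them with probability at most $(P/\sqrt m)^i\le\eta^i$.

Now condition also on $A$. This determines the newly issued queries and their cells. It also determines the at most $3P$ arguments of all queries issued so far. The table $B$ is still uniform on the spread set $Y$. Hence at least $i'$ new queries with cells outside $F$ are lucky with probability at most
$$P^{i'}(3P)^{i'}Z^{-i'/2}=\eta^{i'}.$$

Summing over $i+i'=j$, the exchange has at least $j$ lucky queries with conditional probability at most $(j+1)\eta^j\le(2\eta)^j$.

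There are at most $R^e$ ways to distribute $e$ lucky queries among the exchanges. The probability of at least $e$ in total is therefore at most $(2R\eta)^e\le N^{-14e}$. Taking $e=e_G(R)$ and adding the abort probability proves the lemma. ∎

## D Proof of the Black-Box Result

Fix a decoder with $L\le\delta t$ layers. Put $e=e_G(L)$ and $T_0=\lfloor we/(4b)\rfloor$. For small $\delta$, Lemma 1 gives $we=\Omega(t\log(t/L))$. It suffices to rule out deciding $M'$ within $T_0$ steps. A run of that length makes at most $Q=n^5$ calls.

**One input.** Fix an input with prefix $x$, and fix the tables $f(x',\cdot)$ for all $x'\ne x$. Draw $g=f(x,\cdot)$ uniformly. We show that the decoder answers correctly within $T_0$ steps with probability at most $2/3$.

Let $E_v$ be the event that it issues $q_v$. Condition on the entries of $g$ for vertices before $v$, which determine $q_v$, and then on all entries except $g(q_v)$. Whether $E_v$ occurs is now determined. If it does not occur, the whole run is independent of the uniform word $z_v$. Since $z_v$ is the first argument of $q_{v+1}$,
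$$\Pr[E_{v+1}\wedge\neg E_v]\le Q2^{-w},\qquad \Pr[\text{correct}\wedge\neg E_N]\le\tfrac12.$$

Next fix a string $y$ of at most $T_0$ tokens. The forward pass on the input followed by $y$ issues its queries in $L$ rounds. Reveal the answers to its distinct queries to $g$ one at a time, in layer order. Before each answer, all arguments of queries in that layer and earlier layers are known. Each query is therefore lucky with conditional probability at most $3Q2^{-w}$.

By Lemma 2, this pass issues all true queries with probability at most
$$Q^e\,(3Q2^{-w})^e\le2^{-we/2}.$$
Every call made during generation is also made in the pass over the generated transcript. A union bound over $y$ now bounds the success probability by
$$\tfrac12+NQ2^{-w}+2^{bT_0+1-we/2}=\tfrac12+o(1)\le\tfrac23.$$

**All inputs and all models.** Test the decoder repeatedly. Each time, choose a prefix $x$ whose table $f(x,\cdot)$ has not been revealed. After the test, reveal that table and every table the run touched.

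Each test reveals at most $Q+1$ tables, so at least $\lfloor 2^w/(Q+1)\rfloor\ge n^{26}$ tests are possible. Unrevealed tables remain independent and uniform. Each test thus succeeds with conditional probability at most $2/3$.

The probability that any decoder in the given set passes all its tests is at most $2^{n^{20}}(2/3)^{n^{26}}=o(1)$. Outside this event, every correct decoder in the set with $L\le\delta t$ has $bT>we/4=\Omega(t\log(t/L))$. ∎
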